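# On asymptotically minimax tests for Nikol'skii balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maxisets of kernel-based tests and of $\chi^2$-tests are balls in the Besov spaces $\mathbb B^s_{2\infty}$. We ask whether any of these tests is asymptotically minimax on such a ball, when the ball is defined in the classical way through the $\mathbb L_2$-modulus of continuity. We find the exact minimax asymptotics on these balls for every $s>0$, both for testing uniformity and for signal detection in Gaussian white noise. For $s\le1/2$, and more generally when the squared modulus is concave, the test and the constant are explicit. Exactly one of the classical tests is asymptotically minimax: the test with the rectangular kernel, at $s=1/2$. It is also asymptotically minimax over functions of bounded quadratic variation, where Pearson's test with the best number of cells has efficiency exactly $2/3$.

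**AMS subject classifications:** 62G10, 62G20.

**Keywords:** asymptotic minimaxity, maxisets, Nikol'skii class, kernel-based test, chi-squared test.

## 1. Introduction

Let $f$ be an unknown real 1-periodic function with $\int_0^1f=0$ and $\|f\|^2=\int_0^1f^2<\infty$. In the *density model* we observe independent random variables $X_1,\dots,X_n$ with density $1+f$ on $[0,1)$. In the *Gaussian model* we observe
$$dY_n(t)=f(t)\,dt+n^{-1/2}dw(t),\qquad t\in[0,1],$$
where $w$ is a Wiener process. In both models the hypothesis $\mathrm H_0:f=0$ is tested against
$$\mathrm H_n:\ f\in V_n=\{f\in U:\ \|f\|\ge\rho_n\},\qquad \rho_n\to0 .\tag{1.1}$$
In the density model $V_n$ contains only functions with $1+f\ge0$.

Ermakov [9] asked for the largest sets $U$ on which a given test is consistent at a given rate. For kernel-based tests and $\chi^2$-tests these maxisets are balls in $\mathbb B^s_{2\infty}$ (see also [10], and [1] for another definition). Consistency is unaffected when the norm is replaced by an equivalent one, but exact error probabilities are affected. The classical balls of $\mathbb B^s_{2\infty}$, recalled in [9], are the Nikol'skii classes. For $0<s<1$ they are given by
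$$\int_0^1(f(x+t)-f(x))^2dx\le Lt^{2s},\qquad t>0 .\tag{1.2}$$
This definition involves neither a basis nor a test statistic. Is any classical test asymptotically minimax on such a ball, and if not, which test is?

Exact asymptotics for (1.1) are known mainly for sets defined by the coefficients of $f$ in a basis. Ellipsoids were treated by Ermakov [4, 5], and adaptation over them by Ji and Nussbaum [17]. Ingster and Suslina [15] treat $l_p$-bodies and Besov bodies of wavelet coefficients. The result closest to ours is that of [8, 9], where the ball in $\mathbb B^s_{2\infty}$ is defined by the tails of the Fourier series. For Hölder classes, Lepski and Tsybakov [19] found the exact constant for separation in the uniform norm. We know of no exact result for (1.2).

Ermakov [6, 7] proved that $\chi^2$-tests and kernel-based tests are asymptotically minimax on sets defined by their own test statistics, so that each test has a different set of alternatives. Ghosh and Huang [11] showed that the uniform kernel maximizes the asymptotic power within the family of Bickel–Rosenblatt tests [2]. Chi-squared tests with overlapping cells were studied by Hall [13]. The minimax choice of the number of cells goes back to Mann and Wald [20], who used the Kolmogorov distance. Here the classical tests are compared with all tests on one common set of alternatives.

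Our starting point is that (1.2) is a pointwise lower bound on the autocorrelation of $f$. The least favourable alternative minimizes the $\mathbb L_2$-norm of this autocorrelation. The obvious candidate is $(\rho_n^2-L|t|^{2s}/2)_+$, and it is positive definite precisely when $s\le1/2$. This gives an explicit solution for $s\le 1/2$ and a change of form above $1/2$. We prove the density results directly, since asymptotic equivalence with white noise is known to fail at smoothness $1/2$ [3].

Section 2 contains the definitions. Asymptotically minimax tests are given in sections 3 and 4. Sections 5 and 6 treat kernel-based tests and $\chi^2$-tests. All proofs are in section 7.

We write $\Delta_tf=f(\cdot+t)-f$ and $\theta_j=\int_0^1f(x)e^{-2\pi ijx}dx$. For functions on the line, $\hat K(\omega)=\int K(t)e^{-i\omega t}dt$ and $dm=d\omega/2\pi$. The variable $Z$ is standard normal, $\Phi$ is its distribution function, and $\Phi(x_\alpha)=1-\alpha$ for a fixed $\alpha\in(0,1)$. Indicators are denoted by $\chi$ and integer parts by $[\,\cdot\,]$. The constant $C$ may change from line to line.

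## 2. Main definitions

### 2.1. Sets of alternatives

Write $s=l+\gamma$ with an integer $l\ge0$ and $0<\gamma\le1$. Put
$$\mathbb H^s(L)=\{f:\ \|\Delta_tf^{(l)}\|^2\le Lt^{2\gamma}\text{ for all }t>0\}.$$
For noninteger $s$ this is a ball in $\mathbb B^s_{2\infty}$, and for integer $s$ it is a Sobolev ball.

For a continuous, strictly increasing, concave function $\Omega$ on $[0,\infty)$ with $\Omega(0)=0$, put
$$\mathbb H[\Omega]=\{f:\ \|\Delta_tf\|^2\le\Omega(t)\text{ for all }t>0\}.$$

The Wiener ball $\mathbb{BV}_2(L)$ consists of the functions with $\sum_{i=1}^N(f(x_i)-f(x_{i-1}))^2\le L$ for all $x_0<\dots<x_N=x_0+1$. Since $\int f=0$, all these sets are bounded in $\mathbb L_2$.

For a test $\psi_n$, let $\alpha(\psi_n)$ be its type I error probability and $\beta(\psi_n,V_n)$ the supremum over $V_n$ of its type II error probability. Tests $\psi_n$ are *asymptotically minimax* if $\alpha(\psi_n)\to\alpha$ and
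$$\liminf_{n\to\infty}\big(\beta(\psi_n',V_n)-\beta(\psi_n,V_n)\big)\ge0$$
for all tests $\psi'_n$ with $\limsup\alpha(\psi_n')\le\alpha$.

### 2.2. Test statistics

Let $A=A_n$ be a bounded, symmetric, nonnegative definite kernel on $[0,1)^2$ with $\int A(x,y)\,dy=0$. Put
$$\tau^2=\iint A^2,\qquad Q(f)=\iint A(x,y)f(x)f(y)\,dx\,dy,\qquad S_n(f)=\frac{nQ(f)}{\sqrt2\,\tau}.$$
The test generated by $A$ is $\chi(T_n>x_\alpha)$, where in the two models respectively
$$T_n=\frac1{\sqrt2\,\tau n}\sum_{i\ne k}A(X_i,X_k),\qquad T_n=\frac1{\sqrt2\,\tau}\sum_k\kappa_k(ny_k^2-1).$$
Here $\kappa_k$ and $e_k$ are the eigenvalues and real orthonormal eigenfunctions of $A$, and $y_k=\int e_k\,dY_n$. We use three special cases.

* The *test with weights* $\kappa_j=\kappa_{-j}\ge0$ has $A(x,y)=\sum_{j\ne0}\kappa_je^{2\pi ij(x-y)}$.
* A *kernel-based test* has weights $\hat K^2(2\pi b_nj)$. As in [9], $K$ is bounded, even and supported in $[-1,1]$, with $\int K=1$. We assume $b_n\to0$ and $n^2b_n\to\infty$.
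* The *$\chi^2$-test* with $k_n$ equal cells has $A(x,y)=k_n\chi(x,y\text{ lie in one cell})-1$. We assume $k_n\to\infty$ and $k_n=o(n^2)$.

In the density model the last two are the standardized Bickel–Rosenblatt and Pearson statistics.

## 3. Asymptotically minimax tests for concave moduli

Define
$$R_n(t)=\big(\rho_n^2-\tfrac12\Omega(|t|)\big)_+,\qquad u_n^2=n^2\int_0^\infty R_n^2(t)\,dt .$$

**Theorem 3.1.** *Let $U=\mathbb H[\Omega]$ and $u_n\to u\in(0,\infty)$. In the density model assume also that*
$$\sum_{k\ge1}\big(k\,\Omega(2^{-k})\big)^{1/2}<\infty.\tag{3.1}$$
*Then the tests $\psi_n$ with weights $\hat R_n(2\pi j)$ are asymptotically minimax, and*
$$\beta(\psi_n,V_n)\to\Phi(x_\alpha-u).$$

*Example.* Let $\Omega(t)=Lt^{2s}$ with $0<s\le1/2$, so that $U=\mathbb H^s(L)$ and (3.1) holds. Put
$$h_n=(2\rho_n^2/L)^{1/(2s)}.\tag{3.2}$$
Then
$$u_n^2=\frac{8s^2}{(2s+1)(4s+1)}\Big(\frac2L\Big)^{1/(2s)}n^2\rho_n^{4+1/s}.$$
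In the density model the test rejects for large values of
$$\sum_{i<k}\Big(1-\big(|X_i-X_k|/h_n\big)^{2s}\Big)_+,$$
with distances measured on the circle.

For $s=1/2$ this is the kernel-based test with $K=\frac12\chi_{[-1,1]}$ and $b_n=h_n/2$. Its statistic is equivalent to $\int_0^1(N(x)-nh_n)^2dx$, where $N(x)$ counts the observations in $[x,x+h_n)$. We call it the *sliding window test*.

## 4. Asymptotically minimax tests for arbitrary smoothness

Put $w(t,\omega)=\omega^{2l}(1-\cos\omega t)/t^{2\gamma}$. Let $\mathcal F_s$ be the set of even functions $g\ge0$ on $\mathbb R$ such that
$$\int g\,dm=1,\qquad \int w(t,\cdot)\,g\,dm\le1\quad\text{for all }t>0 .$$
With $h_n$ given by (3.2), define
$$\Lambda_s=\inf_{g\in\mathcal F_s}\int g^2dm,\qquad u_n=n\rho_n^2(h_n\Lambda_s/2)^{1/2}.\tag{4.1}$$
In sections 4–6 we assume that $u_n\to u\in(0,\infty)$. Thus $\rho_n\asymp n^{-2s/(1+4s)}$.

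**Theorem 4.1.** *Let $s>0$ and $U=\mathbb H^s(L)$. The infimum in (4.1) is attained at a unique function $g_s$, which is continuous. In both models the tests $\psi_n$ with weights $g_s(2\pi h_nj)$ are asymptotically minimax, and $\beta(\psi_n,V_n)\to\Phi(x_\alpha-u)$.*

Let $r_s(t)=(1-|t|^{2s})_+$.

**Theorem 4.2.**

*i. If $s\le1/2$, then $g_s=\hat r_s$ and $\Lambda_s=16s^2/((2s+1)(4s+1))$.*

*ii. If $s>1/2$, then $g_s$ vanishes on an interval.*

*iii. If $1/2<s<1$, then $g_s$ has unbounded support.*

For $1/2<s<1$ the optimal test therefore ignores a whole band of frequencies and uses some higher ones. The optimal weights for Sobolev ellipsoids and for the balls of [8, 9] are monotone.

For integer $s$ the proof recovers the weights of [4]. For noninteger $s>1/2$ we have no closed form for $\Lambda_s$.

## 5. Efficiency of kernel-based tests

For a fixed set of alternatives, $u_n$ is proportional to $n$. A test with limiting error $\Phi(x_\alpha-eu)$ is therefore matched by the minimax test based on $en$ observations, and we call $e$ its *efficiency*.

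Write $\cos(a,b)=\langle a,b\rangle/(\|a\|\,\|b\|)$ in $\mathbb L_2(\mathbb R)$ or in $l_2$, and put
$$e_s(K)=\sup_{c>0}\ \cos\big(\hat K^2(c\,\cdot),\,g_s\big).$$

**Theorem 5.1.** *Let $U=\mathbb H^s(L)$. In both models, kernel-based tests $\psi_n$ with any bandwidths satisfy*
$$\liminf_{n\to\infty}\beta(\psi_n,V_n)\ge\Phi(x_\alpha-e_s(K)u).$$
*Moreover, $e_s(K)<1$ unless $s=1/2$ and $K$ is the uniform density on an interval.*

By section 3, the exceptional case does give an asymptotically minimax test.

## 6. Efficiency of $\chi^2$-tests

**Theorem 6.1.** *Let $s>0$ and $U=\mathbb H^s(L)$. In both models, $\chi^2$-tests $\psi_n$ with any numbers of cells satisfy*
$$\liminf_{n\to\infty}\beta(\psi_n,V_n)\ge\Phi\big(x_\alpha-\sqrt{2/3}\,u\big).$$

The factor $\sqrt{2/3}$ reflects the familiar reduction of variance obtained by letting cells overlap. Alternatives adapted to the grid can cause a further loss, which we compute exactly on the Wiener ball.

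**Theorem 6.2.** *Let $U=\mathbb{BV}_2(L)$, $h_n=2\rho_n^2/L$ and $u_n^2=2n^2\rho_n^6/(3L)\to u^2\in(0,\infty)$. The following statements hold in both models.*

*i. The sliding window test is asymptotically minimax, and its maximal type II error probability tends to $\Phi(x_\alpha-u)$.*

*ii. All $\chi^2$-tests satisfy $\liminf\beta(\psi_n,V_n)\ge\Phi(x_\alpha-2u/3)$. Their errors converge to this bound if and only if $k_n\sim3L/(4\rho_n^2)$.*

*Discussion.* It is remarked in [9] that step densities lie outside the maxisets of high smoothness, although tests built from indicators seem designed for them. Step functions with jumps belong to $\mathbb B^s_{2\infty}$ exactly when $s\le1/2$. At this endpoint the proof of Theorem 6.2 shows that two-valued step functions are least favourable alternatives, and the optimal test is indeed built from indicators of intervals. Fixing the intervals in advance, as Pearson's test does, costs 50% more observations on $\mathbb{BV}_2(L)$.

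## 7. Proof of Theorems

### 7.1. Auxiliary Lemmas

We follow the saddle point scheme of [4] (see [17] for an exposition). Its probabilistic part is contained in three lemmas, proved in subsection 7.6.

Call a sequence of kernels $A_n$ *regular* if it satisfies two conditions.

**A1.** The largest eigenvalue $\bar\kappa$ of $A_n$ is $o(\tau)$.

**A2.** $|A_n(x,y)|\le W(x-y)$ for an even periodic function $W=W_n$ with $\|W\|=O(\tau)$ and $\sup W=o(n\tau)$.

For tests with weights, A2 holds whenever $\sum\kappa_j=o(n\tau)$. Kernel-based tests are regular, because $\bar\kappa=O(1)$, $\tau^2\asymp b_n^{-1}$ and $\sum\kappa_j=O(b_n^{-1})$. The $\chi^2$-tests are regular, with $\bar\kappa=1$, $\tau^2=k_n-1$ and $W(t)=1+k_n\chi(|t|\le1/k_n)$.

**Lemma 7.1.** *Let the kernels be regular, and let the observations correspond to functions $f_n$ with $\|f_n\|\le C$.*

*i. If $S_n(f_n)\to\infty$, then $T_n\to\infty$ in probability.*

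*ii. If $S_n(f_n)=O(1)$ and $\|f_n\|\to0$, then $T_n-S_n(f_n)$ converges in law to $Z$.*

**Lemma 7.2.** *Let the kernels be regular, let $U$ be bounded in $\mathbb L_2$, and let $u>0$. Suppose that, uniformly over $V_n$,*
$$S_n(f)\ge(u+o(1))\|f\|^2/\rho_n^2.\tag{7.1}$$
*Then $\alpha(\psi_n)\to\alpha$ and $\limsup\beta(\psi_n,V_n)\le\Phi(x_\alpha-u)$. Suppose also that there are priors on $V_n$ for which two independent draws $f,f'$ satisfy*
$$\limsup\mathbf E\exp\{n\langle f,f'\rangle\}\le e^{u^2}.\tag{7.2}$$
*Then the tests are asymptotically minimax and $\beta(\psi_n,V_n)\to\Phi(x_\alpha-u)$.*

Conditioning a prior on an event of probability $1-o(1)$ preserves (7.2). It therefore suffices that the prior gives $V_n$ probability $1-o(1)$.

Given numbers $a_j=a_{-j}\ge0$ with $a_0=0$, which may depend on $n$, and independent symmetric signs $\varepsilon_j,\tilde\varepsilon_j$, put
$$f(x)=\sum_{j\ge1}\sqrt{2a_j}\,(\varepsilon_j\cos2\pi jx+\tilde\varepsilon_j\sin2\pi jx).\tag{7.3}$$
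Every realization has $|\theta_j|^2=a_j$.

**Lemma 7.3.** *For the prior (7.3), $\mathbf E\exp\{n\langle f,f'\rangle\}\le\exp\{\frac12n^2\sum_ja_j^2\}$. Suppose that $\sum a_j\to0$ and that the realizations lie in $\mathbb H^s(L)$, or in $\mathbb H[\Omega]$ with $\Omega$ satisfying (3.1). Then $\mathbf P(\sup|f|\le1)\to1$.*

### 7.2. Proof of Theorem 3.1

We use Pólya's theorem [21]: a continuous, even, compactly supported function that is convex on $[0,\infty)$ has a nonnegative Fourier transform.

The theorem applies to $R=R_n$, whose support is $[-h,h]$ with $h=\Omega^{-1}(2\rho_n^2)\to0$. Regard $R$ as a function on the circle and put $\bar R=\int R$. Then $A(x,y)=R(x-y)-\bar R$ and
$$\bar\kappa\le\bar R\le\sqrt{2h}\,\|R\|,\qquad\tau^2=\|R\|^2-\bar R^2\sim\|R\|^2=2u_n^2/n^2 .$$
Since also $\sup|A|\le\rho_n^2\to0$, the kernels are regular.

*Upper bound.* For $f\in V_n$ the autocorrelation $C_f(t)=\int f(x+t)f(x)\,dx$ satisfies
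$$C_f(t)=\|f\|^2-\tfrac12\|\Delta_tf\|^2\ge\frac{\|f\|^2}{\rho_n^2}\big(\rho_n^2-\tfrac12\Omega(|t|)\big).$$
As $R\ge0$, we get $Q(f)=\int RC_f\ge\|R\|^2\|f\|^2/\rho_n^2$. This gives (7.1).

*Lower bound.* We raise $R$ slightly to compensate for the missing zero frequency. Put
$$R^*(t)=\big(\rho_n^2+\|R\|-\tfrac12\Omega(|t|)\big)_+ .$$
Its support is $[-h^*,h^*]$ with $h^*\to0$. Hence, for large $n$,
$$\|R^*\|\le(1+\sqrt{2h^*})\|R\|,\qquad\int R^*\le\sqrt{2h^*}\,\|R^*\|\le\|R\|.$$
Take $a_j=\widehat{R^*}(2\pi j)\ge0$ for $j\ne0$ in (7.3). The Fourier series of a continuous function with nonnegative coefficients converges absolutely. So every realization has $C_f=R^*-\int R^*$ on $[-1/2,1/2]$. It follows that $\|f\|^2\ge\rho_n^2$ and
$$\|\Delta_tf\|^2=2(R^*(0)-R^*(t))\le\Omega(t),\qquad 0<t\le1/2 .$$
Periodicity and the monotonicity of $\Omega$ give the same bound for all $t>0$. Finally,
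$$\tfrac12n^2\sum a_j^2\le\tfrac12n^2\|R^*\|^2=u^2+o(1).$$
Lemmas 7.3 and 7.2 complete the proof. ∎

### 7.3. Proof of Theorems of section 4

The function $w$ extends continuously to $[0,\infty]\times\mathbb R$. It vanishes at $t=\infty$. At $t=0$ it vanishes if $\gamma<1$ and equals $\omega^{2s}/2$ if $\gamma=1$. Moreover,
$$0\le w(t,\omega)\le2|\omega|^{2s},\qquad w(t,c\omega)=c^{2s}w(ct,\omega).\tag{7.4}$$
For a finite positive measure $\mu$ on $[0,\infty]$ with total mass $|\mu|$, put $\Psi_\mu(\omega)=\int w(t,\omega)\,\mu(dt)$. This function is continuous.

**Lemma 7.4.** *The problem (4.1) has a unique solution. It has the form $g_s=(\lambda-\Psi_\mu)_+$, where $\lambda-|\mu|=\Lambda_s$. The function $J(t)=\int w(t,\cdot)\,g_s\,dm$ is at most $1$ on $[0,\infty]$ and equals $1$ $\mu$-almost everywhere. Furthermore,*
$$\int_{|\omega|\ge M}g_s\,dm\le8M^{-2s},\qquad M>0.\tag{7.5}$$

*Proof.* We maximize
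$$D(\lambda,\mu)=2\lambda-2|\mu|-\int(\lambda-\Psi_\mu)_+^2\,dm$$
over $\lambda\ge0$ and $\mu$. Note that $D(0,0)=0$. If $D\ge0$, then $|\mu|\le\lambda$, and (7.4) gives $\lambda^2\int(1-2|\omega|^{2s})_+^2dm\le2\lambda$. So $\lambda$ and $|\mu|$ are bounded on $\{D\ge0\}$. By Fatou's lemma, $D$ is upper semicontinuous under weak convergence of measures. Hence a maximizer $(\lambda,\mu)$ exists.

Put $g=(\lambda-\Psi_\mu)_+$ and $J(t)=\int w(t,\cdot)g\,dm$. Replacing $\mu$ by $\mu+\epsilon\delta_t$ and letting $\epsilon\downarrow0$, we get $J(t)\le1$ by Fatou's lemma.

Let $\mu_M$ have density $M^{1-2l}t^{2\gamma}$ on $[0,2/M]$. Then $|\mu_M|\le8M^{-2s}$ and
$$\Psi_{\mu_M}(\omega)=M^{1-2l}\omega^{2l}\Big(\frac2M-\frac{\sin(2\omega/M)}{\omega}\Big)\ge1\quad\text{for }|\omega|\ge M .$$
Integrating $J\le1$ against $\mu_M$ gives (7.5) for $g$.

The pair $(\lambda+\epsilon,\mu+\epsilon\mu_M)$ replaces $g$ by a function not exceeding $g+\epsilon\chi(|\omega|\le M)$. Maximality therefore gives $\int g\,dm\ge1-|\mu_M|$ for every $M$, so $\int g\,dm\ge1$. In particular $\lambda>0$. Replacing $\lambda$ by $\lambda-\epsilon$ and using Fatou's lemma gives $\int g\,dm\le1$. Thus $g\in\mathcal F_s$.

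The function $c\mapsto D(c\lambda,c\mu)$ is maximal at $c=1$. Hence
$$\lambda-|\mu|=\int g^2dm=\int g(\lambda-\Psi_\mu)\,dm=\lambda-\int J\,d\mu ,$$
and $J=1$ $\mu$-almost everywhere.

For any $\tilde g\in\mathcal F_s$ the constraints extend to $t=0$ by Fatou's lemma. So $\int g\tilde g\,dm\ge\lambda-|\mu|=\int g^2dm$, and therefore
$$\int\tilde g^2dm\ge\int g^2dm+\int(\tilde g-g)^2dm .\qquad∎$$

*Proof of Theorem 4.2.* For $g\in\mathcal F_s$ put $r(t)=\int g(\omega)\cos\omega t\,dm$. If $l=0$, the constraints say that $r(0)=1$ and $r(t)\ge1-|t|^{2s}$. By Plancherel's theorem, $\int g^2dm\ge\int r_s^2$. For $s\le1/2$, Pólya's theorem shows that $\hat r_s\in\mathcal F_s$. This proves *i*.

For later use, integration by parts gives
$$\hat r_s(\omega)=4s\,\omega^{-1-2s}\int_0^\omega v^{2s-1}\sin v\,dv,\qquad\omega>0.\tag{7.6}$$

We turn to *ii*. If $\gamma=1$, then $J(t)<J(0)\le1$ for $t>0$. So $\mu$ is concentrated at zero and $g_s=(\lambda-|\mu|\omega^{2s}/2)_+$. This function is integrable, hence compactly supported.

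Let $\gamma<1$. Then $\mu$ is concentrated on $(0,\infty)$, and we put $\nu(dt)=t^{-2\gamma}\mu(dt)$. If *ii* fails, then $\Psi_\mu\le\lambda$ everywhere by continuity. That is,
$$\omega^{2l}\int(1-\cos\omega t)\,\nu(dt)\le\lambda .$$
By Fatou's lemma,
$$|\nu|\le\liminf_{M\to\infty}\frac1M\int_0^M\!\!\int(1-\cos\omega t)\,\nu(dt)\,d\omega .$$
If $l\ge1$, this forces $\nu=0$ and $g_s\equiv\lambda$, which is impossible.

If $l=0$, it gives $|\nu|\le\lambda$. Then $g_s(\omega)=\lambda-|\nu|+\int\cos\omega t\,\nu(dt)$ is the Fourier transform of a positive measure. Since $g_s$ is integrable, this measure has the continuous density $r$. So $r\ge0$ and $\nu(dt)=2r(t)\,dt$ on $(0,\infty)$. As $J=1$ $\nu$-almost everywhere, $r(t)=1-t^{2s}$ wherever $t>0$ and $r(t)>0$. Together with $r\ge1-|t|^{2s}$, this gives $r=r_s$. But (7.6) shows that $\hat r_s(2\pi)<0$ for $s>1/2$, a contradiction.

To prove *iii*, suppose that $g_s$ has compact support. Then $J(t)=(1-r(t))/t^{2s}$ is analytic on $(0,\infty)$ and tends to zero at both ends. Hence $\{J=1\}$ is finite, and $\Psi_\mu$ is a finite combination of functions $1-\cos\omega t_i$. By Dirichlet's simultaneous approximation theorem, $\Psi_\mu(\omega)<\lambda$ for some arbitrarily large $\omega$. This is a contradiction. ∎

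*Proof of Theorem 4.1.* Write $g=g_s$, $h=h_n$, $\rho=\rho_n$ and $\kappa_j^*=g(2\pi hj)$ for $j\ne0$.

*Regularity.* We claim that
$$h\sum\kappa_j^*=O(1),\qquad h\sum(\kappa_j^*)^2\to\Lambda_s .\tag{7.7}$$
For $s\le1/2$ this follows from the Fourier series of $r_s(\cdot/h)$.

Let $s>1/2$. By (7.5), $\int\omega^{2l}g\,dm<\infty$. Hence $J(t)\to0$ as $t\to\infty$, and $\mu$ has bounded support. Write $\Psi_\mu=q^2$, where $q(\omega)=|\omega|^lq_0(\omega)$ and $q_0(\omega)$ is the $\mathbb L_2(\mu)$-norm of $\sqrt2\,t^{-\gamma}\sin(\omega t/2)$. The function $q_0$ is Lipschitz, and $q\le\sqrt\lambda$ wherever $g>0$. Consequently $|g'|\le Ck^l$ almost everywhere on $[k,k+1]$, for $k\ge1$.

The numbers $M_k=\max_{[k,k+1]}g\le\lambda$ therefore satisfy $M_k^2\le Ck^l\int_k^{k+1}g$. By the Cauchy–Schwarz inequality and (7.5),
$$\sum_{N\le k<2N}M_k\le CN^{(1+l-2s)/2}.$$
The exponent is negative for every $s>1/2$, so $\sum M_k<\infty$. Thus the Riemann sums of $g$ and $g^2$ over the whole line converge to their integrals, which proves (7.7).

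Now $\bar\kappa\le\lambda$, $\tau^2\sim\Lambda_s/h$ and $\sum\kappa_j^*/(n\tau)=O(\rho^2)$. The kernels are regular.

*Upper bound.* By (7.4) and (3.2), $f\in\mathbb H^s(L)$ if and only if
$$\sum_j|\theta_j|^2w(t,2\pi hj)\le\rho^2\quad\text{for all }t\in[0,\infty].\tag{7.8}$$
Integrating (7.8) against $\mu$, we get for $f\in V_n$
$$Q(f)\ge\sum_j\big(\lambda-\Psi_\mu(2\pi hj)\big)|\theta_j|^2\ge\lambda\|f\|^2-|\mu|\rho^2\ge\Lambda_s\|f\|^2 .\tag{7.9}$$
This gives (7.1).

*Lower bound.* Fix $c>1$. Take $M$ so large that $\eta=\int_{-M}^Mg\,dm>c^{-2s}$. Let $a_j$ be proportional to $g(2\pi chj)$ for $0<|2\pi chj|\le M$ and zero otherwise, with $\sum a_j=\rho^2$.

Since $w$ is uniformly continuous on $[0,\infty]\times[-M,M]$, Riemann sums and (7.4) give
$$\sup_t\rho^{-2}\sum_ja_jw(t,2\pi hj)\le c^{-2s}\eta^{-1}+o(1),\qquad\sum_ja_j^2\le(c\eta^{-2}+o(1))\rho^4h\Lambda_s .$$
So (7.8) holds for large $n$. Letting $c\to1$ and $M\to\infty$ slowly enough, we obtain numbers $a_j$ for which every function (7.3) lies in $\mathbb H^s(L)$ and has norm $\rho$, while
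$$\sum a_j^2\le(1+o(1))\rho^4h\Lambda_s=(2u^2+o(1))/n^2 .\tag{7.10}$$
Lemmas 7.3 and 7.2 complete the proof. ∎

### 7.4. Proof of Theorem 5.1

Let $a=(a_j)$ be as in (7.10), and choose a realization $f_n\in V_n$ of (7.3). By (7.9), $\langle\kappa^*,a\rangle\ge\Lambda_s\rho_n^2$. With (7.7) and (7.10), this gives $\cos(\kappa^*,a)\to1$. For the weights $\kappa_j=\hat K^2(2\pi b_nj)$, $j\ne0$, we obtain
$$S_n(f_n)=\frac{n\|a\|}{\sqrt2}\cos(\kappa,a)\le u\cos(\kappa,\kappa^*)+o(1).$$

Consider the step function equal to $\kappa_j^*$ on the interval of length $2\pi h_n$ centred at $2\pi h_nj$. It converges to $g_s$ almost everywhere, and its norm converges to that of $g_s$ by (7.7). Hence it converges in $\mathbb L_2(\mathbb R)$. Likewise, the step function built from $\kappa$ and $b_n$ converges to $\hat K^2$, because Parseval's identity gives $b\sum_j\hat K^4(2\pi bj)=\int\hat K^4dm$ for $b<1/4$. Therefore
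$$\cos(\kappa,\kappa^*)=\cos\big(\hat K^2(b_nh_n^{-1}\,\cdot),g_s\big)+o(1)\le e_s(K)+o(1).$$
The inequality of the theorem follows from Lemma 7.1.

The cosine defining $e_s(K)$ is continuous in $c$. It tends to zero as $c\to0$ or $c\to\infty$, because normalized dilations converge weakly to zero. So $e_s(K)=1$ implies that $g_s$ is proportional to $\hat K^2(c\,\cdot)$ for some $c>0$. Recall that $\hat K$ is entire.

If $s>1/2$, this contradicts Theorem 4.2 *ii*.

If $s=1/2$, then $g_s(\omega)=(\sin(\omega/2)/(\omega/2))^2$. Analyticity and $\hat K(0)=1$ give $\hat K(c\omega)=\sin(\omega/2)/(\omega/2)$, so $K$ is a uniform density.

Let $s<1/2$. By (7.6), the entire function $\hat r_s$ is strictly positive on the real line and satisfies
$$z\hat r_s'(z)+(1+2s)\hat r_s(z)=4s\,\frac{\sin z}{z},\qquad z\in\mathbb C .$$
A multiple zero of $\hat r_s$ would be a zero of $\sin z$, hence real. So $\hat r_s$ has no multiple zeros. If it is proportional to the square of an entire function, it has no zeros at all. It is even and of exponential type, so Hadamard's factorization theorem then makes it constant. This is impossible. ∎

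### 7.5. Proof of Theorems of section 6

*Proof of Theorem 6.1.* Use the prior (7.3) with the numbers from (7.10). Its covariance is $\Gamma(x-y)$, where $\Gamma(t)=\sum a_je^{2\pi ijt}$ has integral zero. For the test with $k$ cells,
$$\mathbf EQ(f)=\int k(1-k|t|)_+\Gamma(t)\,dt\le(2k/3)^{1/2}\Big(\sum a_j^2\Big)^{1/2}.$$
We have $Q\ge0$, $\tau^2=k-1$ and $\mathbf P(f\in V_n)\to1$. Hence some realization $f_n\in V_n$ has $S_n(f_n)\le\sqrt{2/3}\,u+o(1)$. Lemma 7.1 completes the proof. ∎

*Proof of Theorem 6.2.* Write $h=h_n$ and $\rho=\rho_n$, so that $u_n^2=n^2\rho^4h/3$.

*Upper bound in i.* We show that $\mathbb{BV}_2(L)\subset\mathbb H^{1/2}(L)$. Choose $x^*$ with $f(x^*)>\sup f-\epsilon$, and insert the points of $x^*+\mathbb Z$ into the chain $x,x+t,\dots,x+Nt$. Inserting the value $z=f(x^*)$ between values $a$ and $b$ changes the sum of squared increments by $2(z-a)(z-b)\ge-2\epsilon\sqrt L$. The refined chain splits into at most $Nt+2$ chains, each within one period. Hence
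$$\sum_{i=1}^N\big(f(x+it)-f(x+(i-1)t)\big)^2\le(Nt+2)(L+2\epsilon\sqrt L).$$
Integrate over $x$, divide by $N$, and let $N\to\infty$ and $\epsilon\to0$. We get $\|\Delta_tf\|^2\le Lt$. So (7.1) follows from subsection 7.2.

*Lower bound in i.* Fix $\epsilon>0$, and put $\rho_1=(1+\epsilon)\rho$ and $d=(1+\epsilon)^3h$. Divide $[0,1)$ into $B=[h^{-3/4}]$ equal blocks. Cut each block by a grid of mesh $d$, with independent uniform shifts in different blocks. Let $z$ equal $\pm\rho_1$ on the resulting pieces, with independent symmetric signs. Put $\bar z=\int z$ and $f=z-\bar z$.

Within a block $\mathbf Ez(x)z(y)=\rho_1^2(1-|x-y|/d)_+$, and different blocks are independent. In particular $\mathbf E\bar z^2\le\rho_1^2d$.

There are $(1+o(1))/d$ pieces and hence $(1+o_P(1))/(2d)$ sign changes. The quadratic variation of $z$ is $4\rho_1^2$ times the number of sign changes, which equals $(1+o_P(1))L/(1+\epsilon)$. Therefore the event
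$$E=\{f\in V_n,\ \bar z^2\le\rho^2h^{3/4}\}$$
has probability $1-o(1)$. Since $n\rho^2\asymp h^{-1/2}$, two draws from $E$ satisfy $n\langle f,f'\rangle=n\langle z,z'\rangle+o(1)$ uniformly.

Without conditioning, $n\langle z,z'\rangle$ is a sum of $B$ independent centred terms $\zeta$, one for each block. They satisfy
$$|\zeta|\le n\rho_1^2/B=o(1),\qquad\mathbf E\zeta^2\le2n^2\rho_1^4d/(3B).$$
Hence $\mathbf Ee^\zeta\le\exp\{(\frac12+o(1))\mathbf E\zeta^2\}$, and
$$\limsup\mathbf E\exp\{n\langle z,z'\rangle\}\le\exp\{(1+\epsilon)^7u^2\}.$$
Conditioning on $E$ and letting $\epsilon\to0$ slowly gives (7.2). Lemma 7.2 proves *i*.

*Proof of ii.* Put $k=k_n$, $k_0=L/(4\rho^2)=1/(2h)$, and
$$e(x)=\sqrt{3/x}\,(1-1/x)_+ .$$
The function $e$ has the unique maximum $e(3)=2/3$ and tends to zero at infinity. Also $n\rho^2/\sqrt{2k}=u_n\sqrt{3k_0/k}$.

Let $f_I$ be the mean of $f$ over a cell $I$. Then $\int_I(f-f_I)^2\le(\operatorname{osc}_If)^2/(4k)$, and the squared oscillations sum to at most $L$. So for $f\in V_n$,
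$$Q(f)=\|f\|^2-\sum_I\int_I(f-f_I)^2\ge\|f\|^2-\frac L{4k}\ge\|f\|^2\Big(1-\frac{k_0}k\Big).$$
If $k\sim3k_0$, Lemma 7.2 gives $\limsup\beta(\psi_n,V_n)\le\Phi(x_\alpha-2u/3)$.

For the converse, note that $V_n$ contains every step function with values $\pm\rho$, mean zero and at most $k_0$ jumps per period.

If $k\le k_0/2$, let $f_n=\rho$ on the first half of each cell and $f_n=-\rho$ on the second half. Then $Q(f_n)=0$.

If $k>k_0/2$, put $N=2[\min(k,k_0)/2]-2$. Let $f_n$ start at $\rho$ and change sign at the midpoint of each of the first $N$ cells. On the remaining interval let it equal $\rho$ on the first half and $-\rho$ on the second half. This function has mean zero and $N+2\le k_0$ jumps, and
$$Q(f_n)\le\rho^2(1-N/k)\le\rho^2\big((1-k_0/k)_++4/k\big).$$

In both cases $S_n(f_n)\le u\,e(k/k_0)+o(1)$. By Lemma 7.1,
$$\beta(\psi_n,V_n)\ge\Phi\big(x_\alpha-u\,e(k/k_0)\big)+o(1).$$
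This proves the lower bound and the necessity of $k\sim3k_0$. ∎

### 7.6. Proof of Lemmas

*Proof of Lemma 7.1.* Normalize so that $\tau=1$, and write $f=f_n$ and $Q=Q(f)$. In the Gaussian model,
$$\sqrt2\,(T_n-S_n(f))=\sum\kappa_k(\xi_k^2-1)+2\sqrt n\sum\kappa_k\langle f,e_k\rangle\xi_k$$
with independent standard normal $\xi_k$. By A1 and Lyapunov's theorem, the first sum converges in law to $N(0,2)$. The second has variance at most $4\bar\kappa nQ$. Both statements follow.

In the density model we adapt the martingale argument of Hall [12], allowing unbounded densities and windows shorter than $1/n$. Put $p=1+f$ and $\delta=2\bar\kappa+2\|W\|\,\|f\|$. We first show that
$$Q(\phi p)\le\delta\int\phi^2p\qquad\text{for all }\phi\in\mathbb L_2(p\,dx).\tag{7.11}$$
Write $\phi p=z+z(\sqrt p-1)$ with $z=\phi\sqrt p$. We have $Q(z)\le\bar\kappa\|z\|^2$. The inequalities of Young and Hölder, with $|\sqrt p-1|\le|f|^{1/2}$, give
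$$Q\big(z(\sqrt p-1)\big)\le\|W\|\,\|z(\sqrt p-1)\|_{4/3}^2\le\|W\|\,\|f\|\,\|z\|^2 .$$
Since $Q^{1/2}$ is a seminorm, (7.11) follows.

Put $v(x)=\int A(x,y)f(y)\,dy$ and $H(x,y)=A(x,y)-v(x)-v(y)+Q$. The Hoeffding decomposition is
$$\sqrt2\,T_n=(n-1)Q+\frac{2(n-1)}n\sum_i(v(X_i)-Q)+\frac1n\sum_{i\ne k}H(X_i,X_k).$$
The Cauchy–Schwarz inequality for the form $Q$ gives $\int v^2p\le(Q\cdot Q(vp))^{1/2}$. By (7.11), $\int v^2p\le\delta Q$. So the linear term has variance at most $4\delta nQ$. Furthermore,
$$|\mathbf EA^2(X_1,X_2)-1|\le\|W\|^2(2\|f\|+\|f\|^2),\qquad\mathbf EH^2=\mathbf EA^2-2\mathbf Ev^2+Q^2\le\mathbf EA^2 .$$
Thus $\mathbf{Var}\,T_n=O(1+nQ)$, and Chebyshev's inequality proves *i*.

Under the assumptions of *ii*, $\delta\to0$, the linear term is negligible, and $\mathbf EH^2\to1$. Since $|v|\le\|W\|\,\|f\|$, we have $|H(x,y)|\le W_1(x-y)$ with $W_1=W+C$. Here $\|W_1\|=O(1)$ and $\sup W_1=o(n)$.

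Put $G(x,y)=\mathbf EH(X_1,x)H(X_1,y)$. Then
$$\mathbf EH^4\le\|p\|^2\int W_1^4=o(n^2),\qquad\sup_xG(x,x)\le\|p\|\,\|W_1^2\|=o(n).$$
As $\mathbf EG(X_1,X_1)=\mathbf EH^2$, it follows that $\mathbf EG^2(X_1,X_1)=o(n)$.

In $\mathbb L_2(p\,dx)$, the operator with kernel $H$ is the compression of the operator with kernel $A$ to the functions of mean zero. Its norm is at most $\delta$ by (7.11), and its square has kernel $G$. Hence $\mathbf EG^2(X_1,X_2)\le\delta^2\mathbf EH^2\to0$.

The last term of the decomposition is the sum of the martingale differences $D_i=\frac2n\sum_{k<i}H(X_i,X_k)$. They satisfy
$$\sum_i\mathbf ED_i^4\le C\big(n^{-2}\mathbf EH^4+n^{-1}\mathbf EG^2(X_1,X_1)\big)\to0 .$$
The sum of their conditional variances is $4n^{-2}\sum_i\sum_{k,k'<i}G(X_k,X_{k'})$. Its mean tends to $2$. Since $G$ is degenerate, its variance is at most
$$C\big(n^{-1}\mathbf EG^2(X_1,X_1)+\mathbf EG^2(X_1,X_2)\big)\to0 .$$
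So Lyapunov's condition holds, and the conditional variances have a sum converging to $2$ in probability. By the martingale central limit theorem [14, Corollary 3.1], $\sum D_i$ converges in law to $N(0,2)$. ∎

*Proof of Lemma 7.2.* Lemma 7.1 with $f_n=0$ gives $\alpha(\psi_n)\to\alpha$.

Let $f_n\in V_n$. Every subsequence has a further subsequence along which $S_n(f_n)$ converges to a limit in $[u,\infty]$. If the limit is finite, then $\|f_n\|=O(\rho_n)$ by (7.1). Lemma 7.1 therefore shows that, for every bounded nondecreasing function $F$,
$$\liminf_{n\to\infty}\inf_{f\in V_n}\mathbf E_fF(T_n)\ge\mathbf EF(Z+u).\tag{7.12}$$
This gives the upper bound on $\beta(\psi_n,V_n)$.

For the lower bound we identify the likelihood ratio through its second moment, a device known from Janson [16]. Let $\ell_n$ be the likelihood ratio of the Bayes mixture. Then $\mathbf E_0\ell_n^2$ equals $\mathbf E\exp\{n\langle f,f'\rangle\}$ in the Gaussian model and $\mathbf E(1+\langle f,f'\rangle)^n$ in the density model. In both cases (7.2) gives $\limsup\mathbf E_0\ell_n^2\le e^{u^2}$.

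Put $\varphi(x)=e^{ux-u^2/2}$ and $\varphi_M=\min(\varphi,M)$. By (7.12),
$$\limsup\mathbf E_0(\ell_n-\varphi_M(T_n))^2\le e^{u^2}-2\mathbf E\varphi_M(Z+u)+\mathbf E\varphi_M^2(Z)=\mathbf E(\varphi-\varphi_M)^2(Z).$$
Denote the right-hand side by $\epsilon_M^2$. It tends to zero as $M\to\infty$.

Let $\limsup\alpha(\psi_n')\le\alpha$ and put $c=\varphi(x_\alpha)$. Since $\psi_n'\varphi_M(T_n)\le c\psi_n'+(\varphi_M(T_n)-c)_+$, we get
$$\limsup\mathbf E_0\psi_n'\ell_n\le c\alpha+\mathbf E(\varphi(Z)-c)_++\epsilon_M=1-\Phi(x_\alpha-u)+\epsilon_M .$$
The quantity $\mathbf E_0\psi_n'\ell_n$ is the power of $\psi_n'$ averaged over the prior. Letting $M\to\infty$ gives $\liminf\beta(\psi_n',V_n)\ge\Phi(x_\alpha-u)$. ∎

*Proof of Lemma 7.3.* The expectation equals $\prod_{j\ge1}\cosh^2(na_j)$, and $\cosh x\le e^{x^2/2}$. This proves the first statement.

For the class $\mathbb H^s(L)$ put $\Omega(t)=Lt^{2\gamma}$. Then in both cases (3.1) holds and
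$$2\sum_ja_j(1-\cos2\pi jt)\le\Omega(t).$$
Averaging over $t\in[0,2^{-k}]$ gives $\sum_{|j|\ge2^k}a_j\le\Omega(2^{-k})$.

By the Salem–Zygmund inequality [18, Chapter 6], a trigonometric polynomial $P$ of degree at most $N$ with independent random signs satisfies $\mathbf E\sup|P|\le C\|P\|\sqrt{\log(N+1)}$. Applying this to the dyadic blocks of (7.3), we get
$$\mathbf E\sup|f|\le C\sum_{k\ge0}\Big((k+1)\min\Big\{\sum_ja_j,\ \Omega(2^{-k})\Big\}\Big)^{1/2}.$$
The right-hand side tends to zero by dominated convergence. ∎
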